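# A complexity classification of generalized complementary pivot problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd's generalized complementary pivot problem asks for a second vertex common to two pivoting systems. We take one system to be a bounded linear system, and the other to be a join of uniform set systems drawn from a fixed finite family in which some member has more than one vertex. The complexity is then determined by the set of primes $p$ for which every vertex of every member lies on a cycle modulo $p$. If this set is empty, deciding whether a second vertex exists is NP-complete. Otherwise one always exists, and finding it is complete for PPAD, for an intersection of classes PPA-$p$, or for a version of PPAD with exponentially many sources. If the linear system is only a labelling and the members are pseudo-manifolds, there are three cases. The problem is polynomial when all members are joins of boundaries of simplices. Otherwise it is PPAD-complete when all are orientable, and PPA-complete when some member is not.

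## 1. Introduction

Todd [22] showed that the algorithms of Lemke, Howson, Scarf and others depend only on a parity property of two set systems, which he called a semi-primoid and a semi-duoid. Given one vertex common to both, pivoting leads to another. Edmonds [8] later studied semi-duoids as Euler complexes. Orientations were added by Todd [23], Lemke and Grotzinger [18], and Végh and von Stengel [24]. In the language of Papadimitriou [20], parity places the search for the second vertex in PPA, and orientation places it in PPAD.

Hardness has been settled one problem at a time. Bimatrix games are PPAD-complete [3]. Sperner problems on exponentially large complexes described by circuits can be PPA-complete [6, 12, 15]. Liu [19] recently proved that finding a second Hamiltonian cycle in a graph with odd degrees is PPA-complete, and Göös et al. [11] gave explicit problems complete for the modular classes PPA-$p$. Pivoting paths can be exponentially long even on planar triangulations [9]. On the other hand, a second completely labelled vertex of a dual cyclic polytope can be found in polynomial time [1].

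These results do not say which pivoting systems make the problem hard, or whether a second vertex can be guaranteed for a reason other than counting. We answer both questions for systems assembled from a fixed finite stock of pieces and paired with a bounded linear system. The model is Schaefer's theorem [21] and its analogue for second solutions [16]. Those theorems let a variable occur any number of times. Here each facet occurs just once on each side, as in edge constraint problems [17], and the hard cases include problems that always have a solution.

In Sections 2 and 3 we attach a set of primes to a family of set systems, and give examples. In Section 4 we state the classification. One consequence is a converse to Todd's existence theorem: in our setting a second vertex is guaranteed only if a version of his argument modulo some prime applies. Another is that finding a second completely labelled vertex in a product of copies of a fixed simple polytope is PPAD-complete, unless the polytope is combinatorially a product of simplices.

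Section 5 contains the main idea. The pentagon, regarded as a pivoting system, is the operation of bisecting an edge. Simplicial approximation therefore turns pentagons into a means of simulating one system by another, under a purely homological condition.

In Section 6 we prove the upper bounds, and in Section 7 the lower bounds. Finally, in Section 8 we complete the proofs and identify the polynomial case for labellings of pseudo-manifolds.

## 2. Notation and definitions

We follow the terminology of [22]. Elements of a finite ordered set $S$ are called *facets*. A *structure* of order $n\ge1$ on $S$ is a non-empty collection $\gamma$ of $n$-subsets of $S$, called its *vertices*.

A structure is a *semi-primoid* if every $(n+1)$-set contains an even number of vertices. It is a *semi-duoid* if every $(n-1)$-set lies in an even number of vertices. It is *proper* if the number in question is always 0 or 2. A *duoid* is a minimal semi-duoid. The proper duoids are the closed pseudo-manifolds, and any two of their vertices are connected by pivot steps.

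The $n$-subsets of an $(n+1)$-set form a *simplicial* duoid. For $n=1$ we call it a *pair*. The edges of a 5-cycle form a duoid of order 2, the *pentagon*. The *join* of structures on disjoint sets is
$$\gamma*\gamma'=\{D\cup D': D\in\gamma,\ D'\in\gamma'\}.$$
The *link* of an $(n-2)$-set $U$ is the graph whose edges are the sets $D\setminus U$ with $U\subset D\in\gamma$. A link is *long* if one of its components is a cycle of length at least five.

Let $\Lambda_j(S)$, $j\ge0$, be the free abelian group on the $j$-subsets of $S$, with the usual boundary map $\partial$. Write $[D:U]$ for the coefficient of $U$ in $\partial D$. Exterior multiplication by a facet $e$ satisfies
$$\partial(e\wedge x)=x-e\wedge\partial x. \tag{1}$$

A *cycle* on $\gamma$ with coefficients in an abelian group $A$ is a map $z:\gamma\to A$ such that $\sum_D[D:U]\,z(D)=0$ for every $(n-1)$-set $U$. The product of cycles with coefficients in a commutative ring is a cycle on the join.

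**Definition 2.1.** A *family* $\Gamma$ is a finite set of structures, at least one of which has more than one vertex. Its *characteristic set* $\chi(\Gamma)$ consists of the primes $p$ with the following property: for each $\gamma\in\Gamma$ and $G\in\gamma$, some cycle on $\gamma$ with coefficients in $\mathbb Z/p$ is non-zero at $G$.

Let $R(\gamma)$ be the abelian group with a generator $[D]$ for each vertex and a relation $\sum_D[D:U][D]=0$ for each $U$. Cycles with coefficients in $A$ are the same as homomorphisms $R(\gamma)\to A$. Comparing presentations gives
$$R(\gamma*\gamma')=R(\gamma)\otimes R(\gamma'),\qquad [D\cup D']=[D]\otimes[D']. \tag{2}$$

## 3. Examples

**Example 3.1.** Let $L$ be a rational matrix of rank $n$, with $n$ rows and with columns indexed by $S$. Suppose $Lx=0$, $x\ge0$ implies $x=0$. We call $Lx=r$, $x\ge0$ a *bounded linear system*. Let $\pi(L,r)$ be its collection of feasible bases, with degeneracy removed by adding $(\varepsilon,\dots,\varepsilon^n)$ to $r$. If non-empty, this is a proper semi-primoid [22].

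If all columns are unit vectors and $r$ is all ones, the system just gives each facet one of $n$ labels. Its feasible bases are the *completely labelled* $n$-sets, those that carry every label.

**Example 3.2.** The characteristic set of a semi-duoid contains 2. On a proper duoid, the value of a cycle at one vertex determines all its values. Hence the characteristic set consists of all primes if the duoid is orientable, and is $\{2\}$ otherwise.

**Example 3.3.** For $q\ge2$ take facets $o$, $u_i$ $(i\in\mathbb Z/3q)$ and $b_i$ $(i\in\mathbb Z/3)$. Let $\mu_q$ consist of all sets
$$\{o,u_i,u_{i+1}\},\qquad \{u_i,u_{i+1},b_i\},\qquad \{u_{i+1},b_i,b_{i+1}\}.$$
This is a disc whose boundary is wrapped $q$ times round a triangle. Let $\mu_q^+$ have the additional vertex $\{b_0,b_1,b_2\}$.

A cycle on either structure restricts to $t$ times the orientation of the disc, for some $t$. On $\mu_q$ we need $qt=0$. On $\mu_q^+$ the additional vertex takes the value $\pm qt$. Thus $\chi(\{\mu_q\})$ is the set of prime divisors of $q$, and $\chi(\{\mu_q^+\})$ is its complement.

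For even $q$, $\mu_q$ is a duoid, and for odd $q$, $\mu_q^+$ is a duoid. These duoids are not proper when $q>2$. In all cases the link of $\{o\}$ is long.

## 4. The problems and their classification

Fix a family $\Gamma$.

**Problem LIN($\Gamma$).** We are given a join $\delta$ of copies of members of $\Gamma$, presented by its list of factors. We are also given a bounded linear system on the same facets, and a starting vertex $G\in\pi(L,r)\cap\delta$. Find a vertex $H\ne G$ of $\pi(L,r)\cap\delta$.

**Problem LAB($\Gamma$).** This is the special case in which the linear system is a labelling.

When the members of $\Gamma$ are semi-duoids, both are cases of Todd's generalized complementary pivot problem.

We describe the complexity classes by flows. A *flow* is an antisymmetric integer function $w$ on pairs of *nodes*, which are binary strings of a given length. It is presented by a Boolean circuit that lists, in binary, the non-zero values at a given node. Pairs on which the two lists disagree have value zero. One node is the *root*, and $\operatorname{div}u=\sum_v w(u,v)$.

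* **MOD($q$)**, $q\ge2$. The root has divergence $1$ modulo $q$. Find another node whose divergence is not divisible by $q$.
* **SRC($m$)**, $m\ge1$. The divergence of the root is a power of $m$. Find another node with non-zero divergence.

For $p$ prime, MOD($p$) is complete for PPA-$p$ [11, 14], and PPA-2 is PPA. The problem SRC(1) is complete for PPAD [20]. Lemma 6.1 relates our form of these problems to the usual bounded-degree form.

We write PPAD$[1/m]$ for the class of problems reducible to SRC($m$). This is the end-of-line problem with $m^k$ known sources, where $k$ is part of the input. We have PPAD$[1/1]=$ PPAD, and a polynomial number of sources also gives just PPAD [10]. All reductions are polynomial-time many-one reductions.

**Theorem 4.1.** *For every family $\Gamma$, exactly one of the following holds.*

*(a) $\chi(\Gamma)$ is empty, and deciding whether an instance of LIN($\Gamma$) has a solution is NP-complete.*

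*(b) $\chi(\Gamma)$ is finite and non-empty. Every instance has a solution, and LIN($\Gamma$) is complete for $\bigcap_{p\in\chi(\Gamma)}\mathrm{PPA}\text{-}p$.*

*(c) $\chi(\Gamma)$ omits finitely many primes, with product $m\ge1$. Every instance has a solution, and LIN($\Gamma$) is complete for $\mathrm{PPAD}[1/m]$.*

**Theorem 4.2.** *If some member of $\Gamma$ has a long link, the same statements hold for LAB($\Gamma$).*

**Theorem 4.3.** *Let $\Gamma$ be a family of proper duoids. If every member is a join of simplicial duoids, LAB($\Gamma$) is solvable in polynomial time. Otherwise it is PPAD-complete if every member is orientable, and PPA-complete if not.*

A simple polytope gives an orientable proper duoid, and products of polytopes give joins. Hence we have the following.

**Corollary 4.4.** *Fix a simple polytope $Q$. Given a product of copies of $Q$ with labelled facets and one completely labelled vertex, consider the problem of finding another. It is polynomial if $Q$ is combinatorially a product of simplices, and PPAD-complete otherwise.*

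Todd asked for a use of non-proper systems. By Example 3.3, every finite or cofinite set of primes containing 2 is the characteristic set of a duoid of order 3. For instance, LAB($\{\mu_6\}$) is complete for PPA $\cap$ PPA-3. Proper duoids give only the two characteristic sets of Example 3.2.

## 5. Simulation by pentagons

**Definition 5.1.** A *gadget* over $\Gamma$ is a join of copies of members of $\Gamma$ with a label on each facet. Each label is either *internal* or *terminal*. A *state* is a vertex whose labels are distinct and include all internal labels. Its *trace* is its set of terminal labels.

We say that $\Gamma$ *simulates* $\gamma$ *at* $G\in\gamma$ if some gadget has the facets of $\gamma$ as terminal labels, every trace is a vertex of $\gamma$, and exactly one state has trace $G$. The simulation is *full* if every vertex of $\gamma$ is a trace.

**Lemma 5.2.** *In an instance of LIN or LAB, a factor may be replaced by a gadget that simulates it at its part of the starting vertex. Every solution of the new instance yields a solution of the old one. If the simulation is full, the new instance is solvable whenever the old one is. Simulation and full simulation are transitive.*

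**Proof.** Give a facet with terminal label $f$ the column of $f$. For each internal label add a row with right-hand side 1, and give the facets with that label the corresponding unit column. The system remains bounded, and a labelling remains a labelling.

A common vertex of the new instance restricts to a state of the gadget. Replacing the state by its trace gives a common vertex of the old instance. Exactly one common vertex lies over $G$, and we take it as the starting vertex. If the simulation is full, at least one lies over each old common vertex. The same substitution inside a gadget proves transitivity. ∎

**Lemma 5.3.** *Every family fully simulates the pair at either vertex. A structure with a long link fully simulates the pentagon at every vertex.*

**Proof.** Choose distinct vertices $G,D$ of a member of order $n$, with $|G\setminus D|$ minimum. Choose $x\in G\setminus D$ and $y\in D\setminus G$, and match the other facets of $G\setminus D$ with the other facets of $D\setminus G$. Give each matched couple, and each facet of $G\cap D$, its own internal label. Give $x$ the terminal label 1, and all remaining facets the terminal label 2.

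There are $n-1$ internal labels, so traces are singletons. The vertex $D$ has trace $\{2\}$. A state with trace $\{1\}$ is closer to $G$ than $D$ is, and so equals $G$.

Now suppose $U$ has a long link. Give the facets of $U$ distinct internal labels. Label four consecutive facets on the long cycle $1,2,3,4$, and label all others 5. The traces are $12,23,34,45,51$, and each occurs once. ∎

To *bisect* $\{a,b\}$ in $\gamma$, we add a facet $c$ and replace each vertex $D\supseteq\{a,b\}$ by $(D\setminus a)\cup c$ and $(D\setminus b)\cup c$.

**Lemma 5.4.** *A structure and the pentagon fully simulate any bisection of that structure, at every vertex.*

**Proof.** Join $\gamma$ to a pentagon with facets $\bar a,\bar b,a',c,b'$ in cyclic order. Give $a,\bar a$ one internal label and $b,\bar b$ another. Give $a',b'$ the terminal labels $a,b$, and label every other facet by itself.

If $D\cap\{a,b\}$ is $\emptyset$, $\{a\}$ or $\{b\}$, the pentagon must use $\bar a\bar b$, $\bar ba'$ or $b'\bar a$ respectively, and the trace is $D$. If $D\supseteq\{a,b\}$, the pentagon uses $a'c$ or $cb'$. Each vertex of the bisection is thus the trace of exactly one state. ∎

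The next proof uses the Hurewicz theorem, homotopy extension and simplicial approximation, all in their standard forms [13].

**Theorem 5.5.** *Let $G\in\gamma$ and $G'\in\gamma'$. Suppose some homomorphism $R(\gamma')\to R(\gamma)$ takes $[G']$ to $[G]$. Then $\gamma$ and the pentagon simulate $\gamma'$ at $G'$.*

**Proof.** By (2), joining either structure with a pair preserves the hypothesis. Pairs are available by Lemma 5.3. A pair joined to $\gamma'$ is removed by making one of its facets internal and giving the other any terminal label. So we may assume that both structures have the same order $n\ge4$. Let their sets of facets be $S$ and $S'$.

*A chain map.* Write the image of $[D']$ as $\sum_DF_{D'D}[D]$ with integer coefficients, choosing the expression $[G]$ when $D'=G'$. Put $F(D)=\sum_{D'}F_{D'D}D'$. The vertex $G'$ has coefficient 1 in $F(G)$, and coefficient 0 in every other $F(D)$.

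Each relation of $R(\gamma')$ maps to an integer combination of relations of $R(\gamma)$. These combinations define a homomorphism $E:\Lambda_{n-1}(S)\to\Lambda_{n-1}(S')$ with $E\partial D=\partial F(D)$ for all $D\in\gamma$. By (1), the map $x\mapsto\partial(e\wedge x)$ retracts chains onto cycles. After composing with it, we may assume that $E$ takes values in the cycles.

*A continuous map.* Let $K$ be the simplicial complex consisting of all subsets of $S$ of size less than $n$, together with the vertices of $\gamma$ other than $G$. Define $K'$ similarly. The complex $K'$ contains the $(n-2)$-skeleton of a simplex, so it is $(n-3)$-connected. Hence $\pi_{n-2}(K')=H_{n-2}(K')$.

The $(n-2)$-skeleton of $K$ is homotopy equivalent to a wedge of $(n-2)$-spheres. So some map $f$ from this skeleton to $K'$ induces on homology the homomorphism given by $E$. For $D\ne G$, the class of $E\partial D=\partial F(D)$ is zero in $K'$. Therefore $f$ extends to $K$.

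Also $E\partial G$ is homologous to $\partial G'$ in $K'$. Identify $G$ with $G'$ by the order-preserving bijection. By homotopy extension, we may assume that $f$ is the identity on $|\partial G|$.

Write a point of $|K|$ as $x=tx'+(1-t)x''$, where $x'\in|\partial G|$ and $x''$ is supported outside $G$. Precompose $f$ with the map that replaces $t$ by $\min(2t,1)$. Then
$$f(x)=x'\quad\text{whenever } t\ge\tfrac12. \tag{3}$$

*A labelling.* Subdivide $K\cup\{G\}$ by repeatedly bisecting a longest edge at its midpoint. A new edge has at most $\sqrt3/2$ times the length of the edge bisected, so the mesh tends to zero.

Label the subdivision points in $|G|$ as they appear. Put $\lambda(g)=g$ for $g\in G$, and let a midpoint inherit the label of one end of its edge. Then $\lambda(v)$ lies in the support of $v$. Moreover, exactly one small simplex in $|G|$ carries all $n$ labels. Indeed, when a simplex is split, one half keeps its labels and the other has a repeated label.

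Stop when the mesh is sufficiently small. If $v\in|\partial G|$, every point of the open star of $v$ in the subdivision of $K$ has positive $\lambda(v)$-coordinate and has $t\ge\frac12$. By (3), $f$ maps this star into the open star of $\lambda(v)$. For $v\notin|G|$, the Lebesgue number lemma provides a label $\lambda(v)\in S'$ with the same property. Thus $\lambda$ is a simplicial map from the subdivision of $K$ to $K'$.

Let $\tilde\gamma$ be the collection of $n$-element faces of the subdivision, and use $\lambda$ as its terminal labelling. A state outside $|G|$ has its trace in $\gamma'\setminus\{G'\}$. There is exactly one state inside $|G|$, and its trace is $G'$. So $\tilde\gamma$ simulates $\gamma'$ at $G'$. Since $\tilde\gamma$ is obtained from $\gamma$ by bisections, Lemmas 5.2 and 5.4 complete the proof. ∎

Let $\Gamma^+$ denote $\Gamma$ with the pentagon added.

**Corollary 5.6.** *The set $\chi(\Gamma)$ is finite or cofinite.*

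*(a) If it is finite, it is the set of prime divisors of an integer $q\ge1$ with the following property. The family $\Gamma^+$ simulates $\gamma'$ at $G'$ whenever $\gamma'$ has a cycle modulo $q$ with value $\pm1$ at $G'$.*

*(b) If it is cofinite and $m$ is the product of the omitted primes, $\Gamma^+$ simulates $\gamma'$ at $G'$ whenever $\gamma'$ has an integer cycle with value $\pm1$ or $\pm m$ at $G'$.*

*(c) If it is empty, $\Gamma^+$ fully simulates every structure of order at least 2 at every vertex. It also fully simulates the* constant*, the structure of order 1 with one vertex.*

**Proof.** Form a join $\gamma$ with one factor for each choice of a member of $\Gamma$ and a vertex of that member. Let $G$ be the union of the chosen vertices, $R=R(\gamma)$ and $g=[G]$. A tensor product of vectors over $\mathbb Z/p$ is non-zero exactly when each factor is. So by (2), for every $j\ge1$,
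$$p\in\chi(\Gamma)\iff g^{\otimes j}\notin pR^{\otimes j}.$$

Suppose $g$ has infinite order. Its image in the free quotient of $R$ is divisible by only finitely many primes, so $\chi(\Gamma)$ is cofinite. Since $m$ is squarefree, $g=mg_1$ for some $g_1\in R$. Multiplying the cycle in (b) by $\pm g$ or $\pm g_1$ gives the homomorphism required by Theorem 5.5.

Suppose instead that $g$ has finite order. Choose $j$ with $2^j$ greater than the exponent of the torsion subgroup of $R$, and let $q$ be the order of $g^{\otimes j}$. If $p\nmid q$, then $g^{\otimes j}\in pR^{\otimes j}$, so $p\notin\chi(\Gamma)$. Conversely, if $p\notin\chi(\Gamma)$, then $g=pg_1$ with $g_1$ of finite order. In that case $g^{\otimes j}=p^jg_1^{\otimes j}$ has order prime to $p$. So $\chi(\Gamma)$ is the set of prime divisors of $q$. Multiplying the cycle in (a) by $\pm g^{\otimes j}$, we may apply Theorem 5.5 to the join of $j$ copies of $\gamma$.

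In (c) we have $q=1$, so the constant is simulated, necessarily fully. Let $\gamma'$ have order $n\ge2$. A join of $n$ constants is a single simplex. Bisect it until it contains $|\gamma'|$ small simplices, no two of which meet or are joined by an edge. Label these by the vertices of $\gamma'$, one each. Exclude every other facet by giving it a private internal label shared with a new constant. The states now correspond bijectively to the vertices of $\gamma'$. ∎

## 6. The fundamental flow and the upper bounds

We first collect three facts about flows. They are variants of standard arguments; compare [10, 11, 14].

**Lemma 6.1.** *MOD($q$) and SRC($m$) reduce to instances given by directed graphs with unit arcs and bounded in-degrees and out-degrees, of the following form. The nodes are $0,\dots,N-1$. The first $m^k$ are designated sources, with $m=1$ and $k=0$ for MOD($q$). The task is to find a node whose excess*
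$$\operatorname{ex}v=\operatorname{div}v-[v\text{ is a source}]$$
*is non-zero, in $\mathbb Z/q$ or $\mathbb Z$ respectively.*

**Proof.** Replace each arc by parallel unit arcs, and number the incoming and outgoing unit arcs at each node. Split the node by putting its $i$th incoming and $i$th outgoing arcs on a new node, for as long as both exist.

For SRC($m$), put each remaining arc on its own node. Those left at the root give the sources. For MOD($q$), put the remaining arcs on new nodes in groups of $q$, with at most one smaller group. The smaller group at the root is the source. All incidences are computable in polynomial time, and a node of non-zero excess comes from a solution. ∎

Suppose a flow $w'$ has root divergence $d>0$, and a node $u$ of another flow has divergence divisible by $d$. To *graft* $w'$ at $u$, attach a copy of $w'$ multiplied by $-(\operatorname{div}u)/d$, identifying its root with $u$. The divergence of $u$ becomes zero.

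**Lemma 6.2.** *Given an instance of MOD($a$) and $s\ge1$, we can construct a flow with root divergence exactly 1 in which any other node with divergence not divisible by $a^s$ yields a solution of the instance. The time is polynomial in $s$ and the size of the instance.*

**Proof.** Add a new root with a unit arc to the old root, whose divergence becomes a multiple of $a$. Graft the resulting flow at each of its non-root nodes, then at each new node, and so on for $s-1$ rounds.

The non-root nodes are now sequences $(u_1,\dots,u_j)$ with $j\le s$. Their divergence is zero if $j<s$, and $\pm\prod_i\operatorname{div}u_i$ if $j=s$. If this product is not divisible by $a^s$, one of the $u_i$ is a solution. ∎

**Lemma 6.3.** *MOD($q$) is complete for $\bigcap_{p\mid q}\mathrm{PPA}\text{-}p$.*

**Proof.** For $p\mid q$, an instance of MOD($q$) is an instance of MOD($p$), and a solution of the latter solves the former.

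Conversely, take an instance of a problem that lies in all these classes. Let $q_p$ be the $p$-part of $q$. Lemma 6.2 gives flows $w_p$ with root divergence 1 in which any other divergence not divisible by $q_p$ yields a solution. Choose $c_p$ congruent to 1 modulo $q_p$ and to 0 modulo $q/q_p$. Identifying the roots of the flows $c_pw_p$ gives the required instance of MOD($q$). ∎

**Theorem 6.4.** *If $p\in\chi(\Gamma)$, then LIN($\Gamma$) reduces to MOD($p$). If $\chi(\Gamma)$ is cofinite and the omitted primes have product $m$, it reduces to SRC($m$). In both cases every instance has a solution.*

**Proof.** We use a weighted form of Todd's fundamental graph, with the usual orientation of bases [18, 24]. Put $c(B)=\operatorname{sgn}\det L_B$ for $B\in\pi(L,r)$, and $c(B)=0$ for other $n$-sets.

We claim that $c(\partial V)=0$ for every $(n+1)$-set $V$. If $V$ contains a feasible basis, the feasible points supported in $V$ form a segment. Its direction has coordinates $[V:V\setminus j]\det L_{V\setminus j}$. The coordinates that vanish at its two ends vary in opposite senses along it, which proves the claim.

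Fix a facet $e$ and put $\varphi(U)=c(e\wedge U)$. By (1), $\varphi(\partial D)=c(D)$.

Let $z$ be an integer function on $\delta$ that is computable in polynomial time. Take as nodes the vertices $D$ of $\delta$ and the $(n-1)$-sets $U$, with root $G$, and put
$$w(D,U)=c(G)\,z(D)\,[D:U]\,\varphi(U).$$
Each node has at most $|S|$ neighbours, and
$$\operatorname{div}D=c(G)c(D)z(D),\qquad \operatorname{div}U=\pm\varphi(U)\sum_D[D:U]z(D). \tag{4}$$

Let $a>1$ be a product of distinct primes in $\chi(\Gamma)$. On each factor of $\delta$, choose a cycle modulo $a$ with value 1 at its part of $G$. Let $z$ be an integer lift of their product. By (4), we obtain an instance of MOD($a$) all of whose solutions solve LIN($\Gamma$). This proves the first assertion.

Now let $\chi(\Gamma)$ be cofinite. For each vertex $D$ of each member, $[D]$ has infinite order, since otherwise it would be divisible by almost every prime. So there is an integer $M>0$ such that each such $D$ has an integer cycle with value $M$ at $D$. Take $M$ divisible by some prime of $\chi(\Gamma)$. If $\delta$ has $t$ factors, (4) gives a flow $w'$ with root divergence $M^t$, in which every other node of non-zero divergence solves LIN($\Gamma$).

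Let $a$ be the product of the primes of $\chi(\Gamma)$ that divide $M$, and choose $j$ with $M\mid(ma)^j$. Apply Lemma 6.2 with $s=jt$ to the instance of MOD($a$) above, and multiply the result by $m^{jt}$. The root now has divergence $m^{jt}$. Every other node either has divergence divisible by $M^t$ or yields a solution. Graft $w'$ at all nodes of the first kind. The result is an instance of SRC($m$), and each of its solutions yields a solution of LIN($\Gamma$).

Finally, the divergences of any flow sum to zero, so solutions exist. ∎

## 7. Circuits of chain maps and the lower bounds

We shall compute with values that need not be single points, as in the Pure-Circuit problem [5]. Our gates are chain maps, which lets us apply Corollary 5.6 to them. The routing of arcs in a grid is related to that of [2], and the use of several copies of a circuit goes back to [4].

A *wire* is a finite set $W$ with at least two elements. A *value* on it is a non-empty subset $c$, of dimension $|c|-1$. Values of dimension zero are *points*. Let $C(W)$ be the ordinary simplicial chain complex with the values as basis.

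A *gate* is a homogeneous chain map from the tensor product of the $C(W)$ over its input wires to the corresponding product over its output wires. An empty product is the coefficient ring, which is $\mathbb Z$ or $\mathbb Z/q$. An *entry* is an assignment of input and output values with non-zero matrix coefficient.

A *circuit* is an acyclic network in which each wire is an output of one gate and an input of one gate. A *run* assigns values to all wires so as to give an entry at every gate.

**Lemma 7.1.** *Suppose a circuit has a run, and some gate has an output wire $W_0$ on which all its entries have positive dimension. Then we can associate a structure with each gate, depending only on the gate, and label their join so that its completely labelled vertices correspond bijectively to the runs. Each entry is a vertex of its gate's structure. That structure has a cycle whose value at each entry is, up to sign, the matrix coefficient.*

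**Proof.** The facets for a gate are private copies of the elements of its wires, together with one facet $\star$. Represent an entry by the union of its output values and the complements of its input values. By homogeneity, these sets all have the same size.

Complementation identifies the dual of $C(W)$ with the subcomplex of $\Lambda(W)$ spanned by proper subsets, up to grading and signs of basis elements. Also $C(W)$ is the quotient of $\Lambda(W)$ by the span of the empty set. A chain map is a cycle in the tensor product of the duals of the input complexes with the output complexes.

The gate therefore gives a chain $y$ on the entries, with the stated coefficients, such that every term of $\partial y$ misses some output wire altogether. By (1), $y-\star\wedge\partial y$ is a cycle. Take its support as the structure.

Label each copy of a wire element by that element, and label every $\star$ by one fixed element of $W_0$. Consider a vertex containing $\star$. Apart from $\star$, it is an entry with one facet removed, and it misses an output wire $W$. By hypothesis $W\ne W_0$. So the only other facets with labels in $W$ belong to the gate that receives $W$, and no vertex of that gate contains all of $W$.

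Hence a completely labelled vertex of the join contains no $\star$, and consists of entries. It is completely labelled exactly when the two entries at each wire give that wire the same value. ∎

Two kinds of gate of degree zero will be used for ordinary computation. The *copy gate* is the Alexander–Whitney map
$$[w_0\dots w_j]\mapsto\sum_i[w_0\dots w_i]\otimes[w_i\dots w_j].$$
Its output values are subsets of its input value. A *function gate* extends a given function on tuples of points to a chain map. Such an extension exists because a product of simplices is acyclic.

Any Boolean computation can be built from finitely many types of these gates. When its inputs are points, it has a unique assignment of values, namely the ordinary evaluation, and all coefficients are 1. In every run, gates of degree zero preserve total dimension.

**Theorem 7.2.** *In case (a) of Corollary 5.6 with $q\ge2$, MOD($q$) reduces to LAB($\Gamma^+$). In case (b), SRC($m$) reduces to LAB($\Gamma^+$).*

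**Proof.** Take an instance as in Lemma 6.1. We construct a circuit with one known run, all of whose other runs yield solutions.

*Step 1. A large cylinder.* Let $Y$ be the boundary of the triangle $\Delta=\{0,1,2\}$, oriented $0\to1\to2\to0$. Let $I$ be the path $0,1,2,3$. We use two rules.

* The *wrap*, on $Y$, replaces the edge $01$ by the walk $0,1,2,0,\dots,0,1$ that traverses $01$ exactly $m$ times.
* The *fold*, on $Y$ or $I$, replaces the edge $12$ by the walk $1,2,1,2$.

A rule on a graph $X$ gives a subdivision $X'$ and a simplicial map $f:X'\to X$. This map takes edges onto edges and fixes the original nodes. On $Y$ its degree is $m$ for the wrap and 1 for the fold.

Choose the least $\ell\ge1$ with $3^\ell\ge N$. Apply $k$ wraps and then $\ell$ folds to $Y$, and apply $\ell$ folds to $I$. The composite maps are simplicial on subdivisions $Y^*$ and $I^*$. The *type* of an edge of a subdivision is its image.

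The cycle $Y^*$ consists of $m^k$ blocks. Each has a positively oriented edge of type $01$, then $3^\ell$ edges of type $12$, then an edge of type $20$. The path $I^*$ has $3^\ell+2$ edges, and only its ends map to 0 and 3.

*Step 2. Routing the arcs.* Give each node $v$ a square $Q_v$ of the cylinder $Y^*\times I^*$, in the $v$th row of type $12$. For a source $v$, use the column of type $01$ in block $v$. For any other node, use the $v$th column of type $12$ in the first block. Counting starts at zero.

For each arc $uv$, send one unit from $Q_u$ along its row to the column of $Q_v$, and then along that column to $Q_v$. The horizontal part avoids the line over the initial node of $Y^*$. For each source $v$, also send one unit from below the cylinder up its column to $Q_v$.

Let $\psi(\epsilon)$ be the net amount crossing an oriented edge $\epsilon$ from right to left. A row carries only arcs leaving one node, and a column only units entering one node. Hence $\psi$ is bounded by a constant and is computable in polynomial time. We have
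$$\psi(\partial Q_v)=-\operatorname{ex}v, \tag{5}$$
and $\psi(\partial Q)=0$ for all other squares. On the bottom boundary, $\psi$ is 1 on edges of type $01$ and 0 elsewhere. On the top boundary it is 0.

*Step 3. A gate for each rule.* The gate has an input and an output *control* wire, each equal to the node set of $X$. It also has an output *digit* wire $\Sigma$, the set of nodes and edges of $X'$. For a node $u$ of $X$ put $T(u)=u\otimes u$. For an oriented edge $e$ put
$$T(e)=\sum_{e'=[u,v]}\Big([u,e']\otimes f(u)+e'\otimes[f(u),f(v)]+[e',v]\otimes f(v)\Big), \tag{6}$$
summed over the edges of $X'$ along $e$. Here $e'$ is a point of $\Sigma$, and $[u,e']$ is an oriented value of dimension one. A summand has boundary $v\otimes f(v)-u\otimes f(u)$, so $T$ is a chain map on $X$.

For $X=I$, extend $T$ to the whole simplex by acyclicity. For $X=Y$, let $d$ be the degree of $f$. Since $C(\Sigma)$ is acyclic,
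$$T(\partial\Delta)-d\,(0\otimes\partial\Delta)=\partial y$$
for some $y\in C(\Sigma)\otimes C(Y)$. Put $T(\Delta)=d\,(0\otimes\Delta)+y$.

Consider a sequence of rules with maps $f_1,\dots,f_s$, and digits $\sigma_1,\dots,\sigma_s$ that are points. The *pull-back* of an oriented node or edge of $X$ is obtained by applying the inverses of $f_s|\sigma_s,\dots,f_1|\sigma_1$ in turn, when this is possible. It is a node or edge of $X^*$. Its position is found in polynomial time by counting, recursively, the edges of $X^*$ into which each earlier edge is divided.

We need the following property.

(P) *Suppose the first control value in a run of these gates is a node or edge of $X$. Then so is the last. The pull-backs of the last value and of its ends are defined for every choice of a point $\sigma_i$ from each digit value, and do not depend on the choice.*

To see this, inspect (6). Every entry on $X$ has an associated node or edge $\kappa$ of $X'$ with three properties: $\kappa$ lies in the input value, $f(\kappa)$ is the output control value, and $\kappa$ lies in every member of the digit value. Each step of the pull-back is therefore the inverse of $f|\kappa$.

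*Step 4. The circuit.* The first gate has no inputs. It outputs the cycle
$$\partial\big(\Delta\otimes([0,1]+[1,2]+[2,3])\big)$$
on a $Y$-control wire and an $I$-control wire. Its entries are the squares of $Y\times I$, together with $(\Delta,0)$ and $(\Delta,3)$. All have positive dimension on the first wire, so Lemma 7.1 will apply.

Pass each control wire through its sequence of rule gates. Make three copies of all the digits. From each copy compute a string of bits of constant length, with one *field* for each edge $\epsilon$ of $Y\times I$. We fix an orientation of each such edge. The field holds, in signed binary, the value of $\psi$ on the pull-back of $\epsilon$, or zero if the pull-back is undefined. Combine the three strings bit by bit, using function gates for majority. Call the result the *data*.

The last gate receives the two controls and the data. Define an integer cochain $\theta$ of dimension one on these wires as follows. Suppose the controls form an edge $\epsilon$ of $Y\times I$ and the data are points. Then $\theta$ is the number in the field of $\epsilon$, except at levels 0 and 3 of $I$. At those levels it ignores the data, and is 1 on $[0,1]\times0$ and 0 on the other edges. On all remaining basis elements $\theta$ is zero.

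The last gate is $\theta\circ\partial$, reduced modulo $q$ in the case of MOD($q$). All other gates have integer coefficients.

*Step 5. The runs.* Suppose the first gate outputs $(\Delta,0)$ or $(\Delta,3)$. The $I$-control then never changes. At these levels, $\theta\circ\partial$ is non-zero only when the controls are $(\Delta,0)$. A rule gate cannot raise the dimension of its control. So the $Y$-control is $\Delta$ throughout, and every digit is the point 0.

There is exactly one such run, the *starting run*. Its coefficient is $m$ at each wrap gate and $\pm1$ at every other gate.

In any other run the first gate outputs a square, and (P) applies. The last gate receives total dimension two. We distinguish three cases by the total dimension of its controls.

* *Dimension zero.* Then $\theta\circ\partial$ vanishes, so this case does not occur.

* *Dimension one.* The controls form an edge $\epsilon$, and exactly one data bit has the value $\{0,1\}$. For $\theta\circ\partial$ to be non-zero, this bit must belong to the field of $\epsilon$. The digits have total dimension one, so two of the three copies consist of points chosen from the digit values. By (P), these two copies compute the same field for $\epsilon$.

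  The majority gate for the bit thus has two equal points among its inputs. It cannot then output $\{0,1\}$. Indeed, if the third input is a point, so is the output. If the third input is $\{0,1\}$, the image has zero boundary, and so is zero. Hence this case does not occur either.

* *Dimension two.* The controls form a square, and all digits and data are points. By (P), the square pulls back to a square $Q$ of the cylinder. On each of its sides, $\theta$ equals $\psi$ of the pull-back. This includes sides at levels 0 and 3, by Step 2. The coefficient of the last gate is therefore $\pm\psi(\partial Q)$, and it is non-zero. By (5), $Q=Q_v$ for a node $v$ of non-zero excess.

Thus every run other than the starting run yields a solution.

The circuit has polynomial size, and its gates belong to a finite list depending only on $q$ or $m$. By Lemma 7.1 and Corollary 5.6, $\Gamma^+$ simulates each gate's structure at its entry in the starting run. Only finitely many gadgets are needed, and we substitute them by Lemma 5.2. ∎

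**Theorem 7.3.** *If $\chi(\Gamma)$ is empty, deciding whether an instance of LAB($\Gamma^+$) has a solution is NP-hard.*

**Proof.** It is NP-hard to decide whether a Boolean circuit with a given accepted input accepts another. Build the circuit from NAND gates and gates that duplicate a bit, with every wire used once.

Use wires $\{0,1\}$, and represent each row of a gate's truth table by its output values and the complements of its input values. This gives a structure of order 3 for each gate. Put a pair on each input wire. On the output wire put a constant with label 0, which forces the value 1.

Completely labelled vertices correspond bijectively to accepted inputs. All these structures are fully simulated, by Lemma 5.3 and Corollary 5.6(c). Apply Lemma 5.2. ∎

## 8. Completion of the proofs

**Proof of Theorems 4.1 and 4.2.** Corollary 5.6 shows that the three cases are exhaustive. Membership in NP is clear, and Theorem 6.4 gives the other upper bounds. Theorems 7.2 and 7.3, with Lemma 6.3, give the lower bounds for LAB($\Gamma^+$). It remains to remove the pentagons.

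If a member of $\Gamma$ has a long link, Lemmas 5.2 and 5.3 do this, and Theorem 4.2 follows.

In general, we move the pentagons into the linear system. Replace a pentagon on $f_1,\dots,f_5$ by five pairs $\{\{f_i\},\{f_i'\}\}$. The facets $f_i$ keep their labels. Add three rows, involving only the new facets $f_i'$, that describe a convex pentagon in slack variables.

The feasible bases of these rows are the complements of the five sets $\{f_i',f_{i+1}'\}$. So the $f_i$ that are chosen must form an edge of the original pentagon, and the common vertices are in bijection with those of the old instance. Finally, replace the pairs by gadgets over $\Gamma$, using Lemmas 5.2 and 5.3. ∎

The next lemma is essentially the classification of complexes with short links by Deza, Dutour and Shtogrin [7]. We include a proof.

**Lemma 8.1.** *A proper duoid with no long link is a join of simplicial duoids.*

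**Proof.** Every link is a disjoint union of cycles of length three or four. For a vertex $D$ and $x\in D$, let $p_D(x)$ be the facet that enters when $x$ is pivoted out. Call the sets $\{y\}\cup p_D^{-1}(y)$, for $y$ in the image of $p_D$, the *blocks* of $D$. They are disjoint, and $D$ is obtained by omitting one facet from each.

Let $y=p_D(x)$ and $D'=(D\setminus x)\cup y$. Then $p_{D'}(y)=x$. For $x'\in D\setminus x$ put $y'=p_D(x')$. The link of $D\setminus\{x,x'\}$ contains the walk $y,x',x,y'$. If $y'=y$, this is a triangle, and $p_{D'}(x')=x$. Otherwise it lies on a cycle of length four, and $p_{D'}(x')=y'$.

Hence $D'$ has the same blocks as $D$. By connectedness, so do all vertices. A pivot changes the omitted facet of one block, and every such change is a pivot. The duoid is therefore the join of the simplicial duoids on its blocks. ∎

**Proof of Theorem 4.3.** If some member is not a join of simplicial duoids, it has a long link by Lemma 8.1. The result then follows from Theorem 4.2 and Example 3.2.

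Otherwise $\delta$ is a join of simplicial duoids. Form a bipartite graph whose nodes are the blocks and the labels, with an edge for each facet of a block. Direct the facets of $G$ from label to block, and all others from block to label.

Every label occurs once in $G$, and every block has one facet omitted from $G$. So each node has out-degree one, and following arcs finds a directed cycle in linear time. The symmetric difference of $G$ with this cycle is another completely labelled vertex. ∎

Theorem 4.1 covers every family, but the classification for labellings is less complete. We have not determined the complexity of LAB($\Gamma$) for all families that have no long link and do not consist of proper duoids. The upper bounds of Theorem 6.4 still apply to them.
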